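# Correction of Density Estimators that Keeps Smoothness below Order 2 + 1/p

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An estimate whose positive part has mass at least 1 can be made a bona fide density, with no increase in integrated squared error, by shifting and truncating it. The result typically has kinks. We construct a correction with the same error guarantee, for every square integrable true density on $\mathbb R^d$, that also keeps the smoothness of the estimate. For $1<p\le\infty$ it increases the $L^p$ norms of first and second derivatives, and all Besov norms of order $0<s<2+1/p$, by at most constant factors. This is one derivative more than truncation allows. The order is best possible: no correction keeps a norm of order $s>2+1/p$, even if it may multiply the error by a fixed constant. The method applies to all square integrable estimates except the non-negative ones of mass less than 1, and for those the error guarantee is unattainable.

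*Key words:* Besov spaces, bona fide densities, density derivatives, integrated squared error, maximal function

## 1. Introduction and summary

Higher-order kernels, the sinc kernel and orthogonal expansions exploit the smoothness of an unknown density. They usually give smooth curves, but the curves may be negative in places or have the wrong mass. Let $g$ be such an estimate, and write $g_\pm=\max(\pm g,0)$. When $\int g_+\ge1$, Glad et al. (2003) replace $g$ by

$$\tilde g=(g-\xi_0)_+,\qquad \xi_0\ge0 \text{ chosen so that }\int\tilde g=1. \tag{1}$$

Their main theorem says that, for bounded and square integrable $g$, the integrated squared error does not increase, whatever the true density. When $\int g_+<1$ they give a correction with an arbitrarily small additive loss. Following them, we call these situations case 1 and case 2.

The gradient of (1) jumps wherever $g$ crosses the level $\xi_0$ with non-zero slope. The corrected curve then has infinite roughness $\int|D^2\tilde g|^2$, however smooth $g$ was. Convolving $\tilde g$ with a very narrow kernel removes the kinks, but creates very large second derivatives. This paper determines the order of smoothness that a correction can keep, in norm, if it must not increase the error.

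The shift correction goes back to Gajek (1986), who worked with a weighted error; see also Efromovich (1999). It remains the standard repair, as in Tenkorang et al. (2025). Rescaling of the positive part is studied by Devroye & Györfi (1985), Hall & Murison (1993) and Kaluszka (1998). All these methods truncate, and the effect of truncation on smoothness is known. The map $g\mapsto g_+$ is bounded on the Besov space $B^s_{p,q}$ for $0<s<1+1/p$, and not for $s>1+1/p$ (Bourdaud & Meyer, 1991; Oswald, 1992). There are also special estimators that are densities from the outset and have small bias, such as those of Giné & Sang (2010), but they do not repair a given estimate.

Our proofs use several ideas from the theory of function spaces. Maz'ya showed that smooth truncation of *non-negative* functions is bounded on second-order Sobolev spaces, and Hedberg introduced pointwise interpolation inequalities based on maximal functions; see Adams & Hedberg (1996, ch. 3). The non-linear interpolation argument is that of Peetre (1970). The use of $p$-variation follows Peetre (1976) and Bourdaud et al. (2006). The ingredient we believe to be new is a rounding of the kink whose height varies with position, following a regularized maximal function of $g_-$. This height is large enough to control derivatives, and small enough for its cost to be covered by the gain from shifting and truncating.

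We work on $\mathbb R^d$. Let $\mathcal D$ be the set of probability densities in $L^2$. For $f\in\mathcal D$ and $g\in L^2$ put

$$\mathrm{ISE}(g)=\|g-f\|_2^2,\qquad \delta(g)=\inf_{h\in\mathcal D}\|g-h\|_2 ,$$

and let MISE be the mean of ISE. Smoothness is measured by

$$\omega_k(g,t)_p=\sup_{|y|\le t}\|\Delta_y^kg\|_p,\qquad |g|_{s,p,q}=\big\|t^{-s}\omega_{\lfloor s\rfloor+1}(g,t)_p\big\|_{L^q((0,\infty),\,dt/t)},$$

where $\Delta_yg=g(\cdot+y)-g$ and $\omega_0(g,t)_p=\|g\|_p$. The norm of $B^s_{p,q}$ is $\|g\|_p+|g|_{s,p,q}$. The choice $p=q=2$ gives the Sobolev space of order $s$. We write $|D^kg|$ for the Euclidean norm of the array of $k$th derivatives.

Section 2 gives the correction and the main theorem for case 1. Section 3 extends them to case 2 as far as this is possible. In section 4 we apply the result to derivative estimation and show that the order $2+1/p$ cannot be exceeded. Section 5 contains some remarks, and the theorems are proved in the appendix.

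## 2. Smooth correction for case 1

Let $g\in L^2$ be a realization of the initial estimator, and put $v=g_-$. Denote by $v_{y,\tau}$ the mean of $v$ over the closed ball $B(y,\tau)$. Let $Mu(x)$ be the supremum of the means of $|u|$ over balls centred at $x$. The operator $M$ is bounded on $L^p$ for $1<p\le\infty$ (Stein, 1970, ch. 1), and $\|M\|\ge1$ denotes its norm on $L^2$. Fix $0<\eta<1$ and set

$$\varepsilon=\frac{\eta}{8\cdot16^d\,\|M\|^2}.$$

We fix once and for all three $C^\infty$ functions:

- $\psi\ge0$ on $\mathbb R^d$, supported in $B(0,1/2)$, with $\int\psi=2$;
- a non-decreasing $\chi:\mathbb R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$, extended by $\chi(\infty)=1$;
- a convex $\Psi$ on $\mathbb R$ with $\Psi(z)=z_+$ for $|z|\ge1$.

The function $F(u,a)=a\Psi(u/a)$, with $F(u,0)=u_+$, is a positive part whose corner is rounded at height $a$. It equals $u_+$ for $|u|\ge a$, and lies between $u_+$ and $a$ for $|u|\le a$. For $a>0$ its partial derivatives satisfy

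$$0\le F_a\le F_u\le1,\qquad F_u>0\ \text{ wherever }F>0. \tag{2}$$

Indeed, with $z=u/a$ we have $F_u=\Psi'(z)$ and $F_a=\Psi(z)-z\Psi'(z)$. The latter vanishes for $|z|\ge1$ and has derivative $-z\Psi''(z)$, so it is non-negative. Convexity gives $0\le\Psi'\le1$, and $\Psi(z)\le(z+1)\Psi'(z)$ for $z\ge-1$.

For $\lambda>0$ and $\xi\ge0$ define

$$N_\lambda(x)=\int_0^\infty\!\!\int 1\{v_{y,\tau}>\lambda\}\,\psi\Big(\frac{x-y}{\tau}\Big)\frac{dy\,d\tau}{\tau^{d+1}},\qquad A(x)=\xi+\int_\xi^\infty\chi(N_\lambda(x))\,d\lambda,$$

and

$$T_\xi g=F(g-\xi,\varepsilon A),\qquad m(\xi)=\int T_\xi g .$$

When $m(0)\ge1$, the corrected estimate is

$$g^*=T_\xi g,\qquad \xi\ge0\text{ chosen so that }m(\xi)=1. \tag{3}$$

Since $T_0g\ge g_+$, this covers case 1. The following lemma shows that (3) is well defined. We write $A[g]$ when the dependence on $g$ matters.

**Lemma 1**

*Let $g,h\in L^2$ and $\xi\ge0$. Wherever the maximal functions of $g$ and $h$ are finite,*

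$$\max(\xi,4^{-d}Mv)\le A\le\max(\xi,2^dMv), \tag{4}$$

$$|A[g]-A[h]|\le2^dM(g-h),\qquad |T_\xi g-T_\xi h|\le|g-h|+M(g-h), \tag{5}$$

$$0\le T_\xi g\le(g_++Mv)\,1\{g_++Mv>\xi/2\}. \tag{6}$$

*If $1\le m(0)\le\infty$, the equation $m(\xi)=1$ has exactly one solution.*

*Proof.* If $|x-y|\le\tau$, then $v_{y,\tau}\le2^dv_{x,2\tau}$. Hence $N_\lambda(x)=0$ for $\lambda\ge2^dMv(x)$.

If $\lambda<4^{-d}Mv(x)$, choose $r$ with $v_{x,r}>4^d\lambda$. For $2r\le\tau\le4r$ and $|x-y|\le\tau/2$, the ball $B(y,\tau)$ contains $B(x,r)$, so $v_{y,\tau}>\lambda$. Thus $N_\lambda(x)\ge2\log2>1$. This proves (4).

Put $\theta=2^dM(g-h)(x)$. The means of $g_-$ and $h_-$ entering $N_\lambda(x)$ differ by at most $\theta$. Hence $N_\lambda[g](x)\le N_{\lambda-\theta}[h](x)$ for $\lambda>\theta$, and so $A[g](x)\le\theta+A[h](x)$. Symmetry and (2) give (5).

For fixed $x$, the function $\xi\mapsto A(x)$ is non-decreasing and 1-Lipschitz. By (2), $\xi\mapsto T_\xi g(x)$ is Lipschitz, with derivative at most $-(1-\varepsilon)F_u$ almost everywhere. It is therefore non-increasing, and strictly decreasing while positive. In particular $T_\xi g\le T_0g\le g_++Mv$. Also, $T_\xi g>0$ requires $g>\xi-\varepsilon A$, and (4) gives

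$$\xi-\varepsilon A\ge\tfrac34\xi-\tfrac14Mv. \tag{7}$$

This proves (6).

The bound in (6) is integrable for $\xi>0$, because $g_++Mv\in L^2$. By dominated convergence, $m$ is finite and continuous on $(0,\infty)$ and tends to 0 at infinity. It is strictly decreasing while positive, and $m(\xi)\uparrow m(0)$ as $\xi\downarrow0$ by monotone convergence. ∎

**Theorem 1**

*Let $g\in L^2(\mathbb R^d)$ satisfy $1\le\int g_+\le\infty$, and let $g^*$ be given by (3). Then $g^*\in\mathcal D$, and the following hold.*

*(a) For every $f\in\mathcal D$,*

$$\|g^*-f\|_2^2\le\|g-f\|_2^2-(1-\eta)\,\delta(g)^2 .$$

*(b) If $g\in C^k$, where $0\le k\le\infty$, then $g^*\in C^k$.*

*(c) If $1<p\le\infty$ and $g\in L^p$, then*

$$\omega_k(g^*,t)_p\le C\,\omega_k(g,t)_p\qquad\text{for all }t>0\text{ and }k=0,1,2 .$$

*In particular, $\|D^kg^*\|_p\le C\|D^kg\|_p$ for $k=1,2$ whenever $g$ has such weak derivatives in $L^p$.*

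*(d) If $1<p\le\infty$, $g\in L^p$, $1\le q\le\infty$ and $0<s<2+1/p$, then*

$$|g^*|_{s,p,q}\le C\,|g|_{s,p,q}.$$

*The constants depend only on $d$, $\eta$ and $p$, and in (d) also on $s$.*

One correction serves all $s$, $p$ and $q$, and it requires no knowledge of the smoothness of $f$ or $g$. If $g$ is already a density, then $g^*=g$.

The theorem holds for each realization. For any estimator $\hat f_n$ that meets its conditions almost surely, it gives $\mathrm{MISE}(\hat f_n^*)\le\mathrm{MISE}(\hat f_n)$, for every sample size and under any dependence among the observations.

No correction can guarantee a gain larger than $\delta(g)^2$, since the left side of (a) is non-negative. The estimate (1) is the $L^2$ projection of $g$ on $\mathcal D$ and guarantees exactly this gain. It is the only density that does, as the choice $f=\tilde g$ shows. Giving up an arbitrarily small fraction $\eta$ of the gain is thus both necessary and sufficient for keeping smoothness.

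## 3. Smooth correction for case 2

Now let $\int g_+<1$ and suppose that $\|v\|_2>0$. If $m(0)\ge1$, we again use (3). If $m(0)<1$, we supply the missing mass by a wide normal density. Let $\beta(x)=\exp(-\pi|x|^2)$ and $\beta_R(x)=R^{-d}\beta(x/R)$, and put

$$g^*=T_0g+\{1-m(0)\}\beta_R,\qquad R=\max\big\{e^{1/c(g)},\ (\eta\|v\|_2^2/2)^{-1/d}\big\}. \tag{8}$$

Here $c(g)=\|\Delta_{e_1}^3(g*\beta)\|_\infty$, with $e_1$ the first unit vector. This number is positive because the Fourier transform of $\Delta_{e_1}^3(g*\beta)$ is not zero.

**Theorem 2**

*Let $g\in L^2(\mathbb R^d)$ satisfy $\int g_+<1$.*

*(i) If $g$ is negative on a set of positive measure, then $g^*\in\mathcal D$, and (a)–(d) of theorem 1 hold.*

*(ii) If $g\ge0$ almost everywhere, then no $h\in\mathcal D$ satisfies $\|h-f\|_2\le\|g-f\|_2$ for all $f\in\mathcal D$.*

Consequently, whenever an estimate in $L^2$ has any correction that never increases ISE, it has one with properties (a)–(d).

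## 4. Illustration and comparison

### 4.1. Derivatives of the sinc estimator

Let $|g|_s=\|(-\Delta)^{s/2}g\|_2$, where $\Delta$ without a subscript is the Laplacian. For $s>0$ this seminorm is equivalent to $|g|_{s,2,2}$, and $|g|_2^2$ is the roughness.

Let $0<s<5/2$, and let $f\in\mathcal D$ have $|f|_s<\infty$. Suppose that $\hat f_n$ almost surely meets the conditions of theorem 1 or of theorem 2(i). Apply Hölder's inequality first in the frequency domain and then to the expectation. With (a) and (d), this gives

$$E|\hat f_n^*-f|_r^2\le C\,\mathrm{MISE}(\hat f_n)^{1-r/s}\big(E|\hat f_n|_s^2+|f|_s^2\big)^{r/s},\qquad0\le r\le s. \tag{9}$$

As an example, take the sinc estimator based on $n$ independent observations from $f$. Its Fourier transform is the empirical characteristic function restricted to $[-1/h_n,1/h_n]^d$. If this estimate is integrable, its integral is 1, so it never falls under theorem 2(ii). The empirical characteristic function is unbiased with variance at most $1/n$, and hence

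$$\mathrm{MISE}(\hat f_n)\le h_n^{2s}|f|_s^2+\frac C{nh_n^d},\qquad E|\hat f_n|_s^2\le|f|_s^2+\frac C{nh_n^{2s+d}} .$$

With $h_n=n^{-1/(2s+d)}$, inequality (9) becomes

$$E|\hat f_n^*-f|_r^2\le C(1+|f|_s^2)\,n^{-2(s-r)/(2s+d)},\qquad0\le r\le s .$$

These are the rates of the uncorrected estimator. For $2<s<5/2$ they show that the second derivatives of the corrected estimator converge to those of $f$ in mean integrated square. The estimate (1) has no square integrable second derivatives as soon as it has one kink.

### 4.2. Comparison with all other corrections

The restriction on $s$ in theorem 1 applies to every method. The obstruction is a parabola that dips slightly below zero.

**Theorem 3**

*Let $1<p\le\infty$ and $1\le q\le\infty$. Suppose that $s>2+1/p$, or that $s=2+1/p$ and $q>1$. For any constants $L,C_0\ge1$ there are $g\in C_c^\infty(\mathbb R^d)$ with $\int g=1$ and a density $f\in C_c^\infty(\mathbb R^d)$ such that every non-negative $h\in L^2$ with*

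$$\|h-f\|_2\le L\|g-f\|_2$$

*satisfies*

$$|h|_{s,p,q}>C_0\big(\|g\|_p+|g|_{s,p,q}\big).$$

Thus, for $p,q>1$ and $s>0$, a case 1 correction that never increases ISE and increases the $B^s_{p,q}$ norm by at most a constant factor exists if and only if $s<2+1/p$. On the $L^2$ Sobolev scale, truncation stops at order $3/2$ and the true limit is $5/2$. Since theorem 3 uses a single $f$, it applies even to corrections that know the true density.

## 5. Concluding remarks

1. Property (a) compares $g^*$ with the initial estimate. We do not claim that $g^*$ has smaller ISE than $\tilde g$. No other density can achieve that for all $f$, since $f$ may equal $\tilde g$.

2. Theorem 3 concerns guarantees that hold for all densities. If $f$ is known to lie in a given Sobolev ball, one can project on the densities in that ball, whatever its order. The error guarantee then covers only that ball.

3. The choices of $\varepsilon$ and $R$ are made to keep the proofs short and are very conservative. The constants depend on the dimension, and we have not optimized them or studied numerical performance.

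4. Two boundary cases are left open: $p=1$, where the maximal inequality fails, and $s=2+1/p$ with $q=1$.

## Appendix

Positive constants $c$ and $C$ may change from line to line. They never depend on $g$, on $\xi$ or on the scales $t$ and $r$. We first prove three lemmas.

**Lemma 2**

*Let $g\in L^2$ and $H=T_\xi g$. Suppose that $\int H=1$, or that $\xi=0$ and $\int H<1$. Then $r=\min(g,\xi)$ satisfies $\|r\|_2\ge\delta(g)$, and for every $f\in\mathcal D$,*

$$\|H-f\|_2^2\le\|g-f\|_2^2-(1-\eta/2)\|r\|_2^2 .$$

*Proof.* Put $u=(g-\xi)_+=g-r$. Then $0\le u\le H$, so $\int u\le1$. The densities $u+(1-\int u)\beta_R$ tend to $u$ in $L^2$ as $R\to\infty$. Hence $\delta(g)\le\|r\|_2$.

Outside $U=\{|g-\xi|<\varepsilon A\}$ we have $H=u$, and on $U$ we have $H\le\varepsilon A$. By (7), $r\ge\frac34\xi-\frac14Mv$ on $U$. Since $v\le|r|\le Mr$ almost everywhere, it follows that $\xi\le2Mr$ almost everywhere on $U$. There, (4) gives $\xi\le A\le2^dMr$. Therefore

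$$\int\{H^2-u^2+2\xi(H-u)\}\le3\varepsilon\int_UA^2\le3\varepsilon4^d\|M\|^2\|r\|_2^2\le\frac\eta2\|r\|_2^2 .$$

We also have $H-g\ge-\xi$, $\xi\int H=\xi$ and $g^2=u^2+2\xi u+r^2$. Hence

$$\begin{aligned}\|g-f\|_2^2-\|H-f\|_2^2&=\int(g^2-H^2)+2\int(H-g)f\\&\ge\int(g^2-H^2-2\xi H)\\&=\|r\|_2^2-\int\{H^2-u^2+2\xi(H-u)\},\end{aligned}$$

and the lemma follows. ∎

For continuous $g\in L^2$ put $\Omega=\{|g-\xi|<2\varepsilon A\}$. If $\xi=0$ and $v=0$, then $A=0$, $\Omega$ is empty and $T_\xi g=g$. Otherwise $0<A<\infty$ everywhere, by (4).

For $g\in C^2\cap L^2$ let

$$\kappa_t(x)=\sup_{0<\tau\le t}\frac1{|B(x,\tau)|}\int_{B(x,\tau)}|D^2g| .$$

If $\Omega$ is non-empty, then $g\ne0$, so $g$ is not affine. The function $t\mapsto t^2\kappa_t(x)$ is then continuous, runs from 0 to $\infty$, and is strictly increasing where positive. We may thus define a measurable function $\rho>0$ on $\Omega$ by

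$$\rho(x)^2\kappa_{\rho(x)}(x)=A(x).$$

**Lemma 3**

*Let $g\in L^2$ be continuous, $\xi\ge0$ and $H=T_\xi g$. Then $A$ is continuous, and it is $C^\infty$ on $\Omega$. If $g\in C^k$, then $H\in C^k$. If $g\in C^3$, then*

$$|\nabla g|\le CA/\rho\quad\text{on }\Omega, \tag{10}$$

*and everywhere*

$$|D^2H|\le CM(D^2g),\qquad|D^3H|\le|D^3g|+C1_\Omega A/\rho^3. \tag{11}$$

*Proof.* We may assume $A>0$. The construction commutes with translations, so (5) gives $|A(x+y)-A(x)|\le2^dM(\Delta_yg)(x)$. This tends to 0 with $y$: use local uniform continuity for radii at most 1, and $\|\Delta_yg\|_2\to0$ for larger radii. Thus $A$ is continuous and $\Omega$ is open.

*Smoothness of $A$.* Fix $x\in\Omega$, and put $a=A(x)$ and $\lambda_0=8^{-d}a/2$. Since $g(x)>\xi-2\varepsilon a$,

$$v(x)\le2\varepsilon a\le2^{-d-1}\lambda_0 .$$

By continuity there is $\sigma>0$ such that

$$v_{x,\tau}\le2^{-d}\lambda_0\quad\text{for all }\tau\le2\sigma. \tag{12}$$

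We claim that $A$ is smooth near $x$ and that, for any $\sigma$ satisfying (12),

$$|D^jA(x)|\le C_j\,a\,\sigma^{-j},\qquad j\ge1. \tag{13}$$

Choose $b>0$ with $v<\lambda_0$ on $B(x,4b)$. Let $|x'-x|<b$ and $\lambda\ge\lambda_0$. Suppose that $(y,\tau)$ contributes to $N_\lambda(x')$, so that $|x'-y|\le\tau/2$ and $v_{y,\tau}>\lambda$. Then $\tau>2b$, for otherwise $B(y,\tau)\subset B(x,4b)$. It follows that $|x-y|\le\tau$ and $\lambda<2^dv_{x,2\tau}$. By (12) and (4), this forces $\tau>\sigma$ and $\lambda<8^da$. The contributing $\tau$ are also bounded above, since $v_{y,\tau}\le C\tau^{-d/2}\|v\|_2$.

Thus, on $|x'-x|<b$, the functions $N_\lambda$ with $\lambda\ge\lambda_0$ are finite and smooth. They vanish for $\lambda\ge8^da$, and

$$|D^jN_\lambda|\le\|D^j\psi\|_1\int_\sigma^\infty\tau^{-j-1}\,d\tau\le C_j\sigma^{-j}.$$

Levels $\lambda<\lambda_0$ enter $A$ only if $\xi<\lambda_0$. In that case $a>\xi$, and (4) gives $Mv(x)\ge2^{-d}a=2\cdot4^d\lambda_0$. As $Mv$ is lower semicontinuous, $Mv>4^d\lambda_0$ near $x$. There $\chi(N_\lambda)=1$ for all $\lambda<\lambda_0$, by the proof of lemma 1. In either case, near $x$,

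$$A=\max(\xi,\lambda_0)+\int_{\max(\xi,\lambda_0)}^{8^da}\chi(N_\lambda)\,d\lambda .$$

Differentiation under the integral proves the claim.

Near a point outside $\Omega$, the function $H$ coincides with $g-\xi$ or with 0. Hence $H\in C^k$ whenever $g\in C^k$.

*The estimates.* Let $g\in C^3$, let $x\in\Omega$ and $\rho=\rho(x)$, and let $\ell$ be the first-order Taylor polynomial of $g$ at $x$. We have

$$|(g-\ell)(x+z)|\le|z|^2\int_0^1(1-\theta)|D^2g(x+\theta z)|\,d\theta .$$

So for $\tau\le\rho$ the mean of $|g-\ell|$ over $B(x,\tau)$ is at most $\tau^2\kappa_\rho(x)/2=a\tau^2/(2\rho^2)$.

Since $g(x)\le2a$, the mean of $\ell_-$ over $B(x,\rho)$ is at least $c\rho|\nabla g(x)|-2a$. It is also at most $Mv(x)+a/2\le(4^d+1)a$. This proves (10). In turn, for $\tau\le\rho$,

$$v_{x,\tau}\le v(x)+\tau|\nabla g(x)|+\frac{a\tau^2}{2\rho^2}\le2^{-d-1}\lambda_0+Ca\tau/\rho .$$

Thus (12) holds with $\sigma=c\rho$, and (13) gives $|D^jA|\le CA/\rho^j$ on $\Omega$ for $j\le3$.

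On $\Omega$ we also have $|D^2g|\le\kappa_\rho=A/\rho^2$. By homogeneity, the derivatives of $F$ of order $j\le3$ at $(g-\xi,\varepsilon A)$ are at most $CA^{1-j}$ there. The chain rule now gives

$$|D^2H|\le CA/\rho^2,\qquad|D^3H|\le|D^3g|+CA/\rho^3\quad\text{on }\Omega .$$

Since $A/\rho^2=\kappa_\rho\le M(D^2g)$, and $H$ is locally $g-\xi$ or 0 outside $\Omega$, (11) follows. ∎

We next record the approximation facts we need. For $g\in L^p$, $1\le p\le\infty$, $k\ge1$ and $t>0$ there is a decomposition $g=g^{(0)}+g^{(1)}$ with

$$\|g^{(0)}\|_p+t^k\|D^kg^{(1)}\|_p\le C\omega_k(g,t)_p$$

(Johnen & Scherer, 1977). Fix $K\in C^\infty$ supported in $B(0,1)$, with integral 1 and vanishing moments of orders 1 and 2. Put $g_t=g*t^{-d}K(\cdot/t)$. For $k=2,3$,

$$\|g-g_t\|_p+t^k\Big\|\sup_{B(\cdot,6t)}|D^kg_t|\Big\|_p\le C\omega_k(g,t)_p. \tag{14}$$

For the first term, apply Young's inequality to $g^{(0)}$ and Taylor's formula to $g^{(1)}$. For the second, the supremum at $x$ is at most $C$ times the mean of $t^{-k}|g^{(0)}|+|D^kg^{(1)}|$ over $B(x,7t)$.

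The last lemma bounds the curvature near critical points. It is the source of the extra order $1/p$.

**Lemma 4**

*Let $1<p<\infty$, $g\in L^2\cap L^p$, $t>0$ and $w=g_t$. Put*

$$t_j=2^jt,\qquad G_j=t_j^{-2-1/p}\omega_3(g,t_j)_p,\qquad G=\sum_{j\ge0}G_j .$$

*Let $\kappa_r$ be formed from $w$, and let $S(x)=\sup_{B(x,6t)}|D^2w|$. For each $L\ge1$ there is $C$ such that, for all $r>0$,*

$$\big\|\kappa_r1\{|\nabla w|\le Lr\kappa_r\}\big\|_p\le Cr^{1/p}G,\qquad\big\|S\,1\{|\nabla w|\le LtS\}\big\|_p\le Ct^{1/p}G. \tag{15}$$

*Proof.* Let $w_j=g_{t_j}-g_{t_{j+1}}$. Since $\|D^2g_\tau\|_\infty\le C\tau^{-2-d/2}\|g\|_2$, we have $D^2w=\sum_{j\ge0}D^2w_j$ pointwise. Use (14), the bound $\omega_3(g,2\tau)_p\le8\omega_3(g,\tau)_p$, and the interpolation inequality $\|D^2u\|_p\le C(\tau^{-2}\|u\|_p+\tau\|D^3u\|_p)$. They give

$$\|D^2w_j\|_p\le CG_jt_j^{1/p},\qquad\|D^3w_j\|_p\le CG_jt_j^{1/p-1}. \tag{16}$$

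We first show that

$$\int|D^2w|^p\,1\{|\nabla w|\le r|D^2w|\}\le CrG^p\qquad\text{for all }r>0. \tag{17}$$

For a function $z$ on the line, let $V(z)$ be the supremum of $(\sum_i|z(b_i)-z(a_i)|^p)^{1/p}$ over finite families of non-overlapping intervals $[a_i,b_i]$. This is a seminorm, lower semicontinuous under pointwise convergence. The elementary inequality $|b-a|^p\le2^{p-1}\big||b|^{p-1}b-|a|^{p-1}a\big|$ gives, for $z\in C^1$,

$$V(z)^p\le2^{p-1}p\int|z|^{p-1}|z'|. \tag{18}$$

Let $\varphi\in C^1(\mathbb R)$ with $\varphi'\to0$ at $\pm\infty$. On a component $I$ of $\{\varphi'\ne0\}$ the function $\varphi$ is monotone. With $\mu_I=\sup_I|\varphi'|$ we get

$$\int_I|\varphi'|^p1\{|\varphi|\le r|\varphi'|\}\le\mu_I^{p-1}\int_I|\varphi'|\,1\{|\varphi|\le r\mu_I\}\le2r\mu_I^p .$$

As $\varphi'$ tends to 0 at the ends of each $I$, we have $\sum_I\mu_I^p\le V(\varphi')^p$. Hence

$$\int|\varphi'|^p1\{|\varphi|\le r|\varphi'|\}\le2rV(\varphi')^p. \tag{19}$$

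By considering the largest entry of $D^2w$, we see that the integrand in (17) is at most

$$d^p\sum_{i,l}|\partial_i\partial_lw|^p\,1\{|\partial_lw|\le dr|\partial_i\partial_lw|\}.$$

Apply (19) to $\partial_lw$ on each line parallel to the $i$th axis. This is allowed because $g\in L^2$, so all derivatives of $w$ vanish at infinity. By (18), Hölder's inequality and (16), the integral of $V(\partial_i\partial_lw_j)^p$ over these lines is at most

$$C\|D^2w_j\|_p^{p-1}\|D^3w_j\|_p\le CG_j^p.$$

By Minkowski's inequality, the integral of $V(\partial_i\partial_lw)^p$ is then at most $CG^p$. This proves (17).

Next, if $0\le Y\le|D^2w|+E$ with $E\ge0$, then

$$Y\,1\{|\nabla w|\le LrY\}\le2E+2|D^2w|\,1\{|\nabla w|\le2Lr|D^2w|\}. \tag{20}$$

This follows by treating $E\ge|D^2w|$ and $E<|D^2w|$ separately.

For $Y=\kappa_r$ we may take

$$E=\sum_j\min\{2M(D^2w_j),\ rM(D^3w_j)\},$$

since the $j$th term bounds the mean of $|D^2w_j-D^2w_j(x)|$ over $B(x,\tau)$ for every $\tau\le r$. By (16),

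$$\|E\|_p\le C\sum_jG_j\min(t_j^{1/p},rt_j^{1/p-1})\le Cr^{1/p}G.$$

For $Y=S$ and $r=t$ we take $E(x)=6t\sup_{B(x,6t)}|D^3w|$, and (14) gives $\|E\|_p\le Ct^{1/p}G$. In both cases (17) and (20) yield (15). ∎

*Proof of theorem 1.* By (3) and (6), $g^*\in\mathcal D$. Part (a) follows from lemma 2, and part (b) from lemma 3. We prove (c) and (d) for $T=T_\xi$ with an arbitrary fixed $\xi\ge0$, and for all $g\in L^2\cap L^p$. The constants do not depend on $\xi$, so this suffices.

*Part (c).* By (5) and the maximal theorem,

$$\|Tg-Th\|_p\le C\|g-h\|_p. \tag{21}$$

Since $T0=0$ and $T$ commutes with translations, this gives the cases $k=0$ and $k=1$. By (21), (11) and (14),

$$\begin{aligned}\omega_2(Tg,t)_p&\le4\|Tg-Tg_t\|_p+t^2\|D^2Tg_t\|_p\\&\le C\|g-g_t\|_p+Ct^2\|D^2g_t\|_p\le C\omega_2(g,t)_p .\end{aligned}$$

The statement on derivatives follows because, for $1<p\le\infty$ and $u\in L^p$, the quantity $\sup_tt^{-k}\omega_k(u,t)_p$ is equivalent to $\|D^ku\|_p$.

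*Part (d).* For $s<2$ this follows from (c), which settles $p=\infty$. For $1<p<\infty$ we prove

$$\omega_3(Tg,t)_p\le C\sum_{j\ge0}2^{-j(2+1/p)}\omega_3(g,2^jt)_p. \tag{22}$$

For $2\le s<2+1/p$, Minkowski's inequality then gives

$$|Tg|_{s,p,q}\le C\sum_{j\ge0}2^{-j(2+1/p-s)}|g|_{s,p,q},$$

as required.

Use the notation of lemma 4. The right side of (22) is $Ct^{2+1/p}G$. Put $H=Tw$. By (21) and (14), it is enough to show that

$$\|\Delta_y^3H\|_p\le Ct^{2+1/p}G\qquad\text{for }|y|\le t. \tag{23}$$

From here on, $v$, $A$, $\Omega$, $\kappa$ and $\rho$ are those belonging to $w$.

At a point of $\Omega$ with $\rho\le r$ we have $A/\rho^2=\kappa_\rho\le\kappa_r$, and (10) gives $|\nabla w|\le Cr\kappa_r$. By (15),

$$\int_{\Omega\cap\{\rho\le r\}}(A/\rho^2)^p\le CrG^p .$$

Let $W=A/\rho^3$ on $\Omega\cap\{\rho>t\}$, and $W=0$ elsewhere. Splitting into the sets $t_j<\rho\le t_{j+1}$ and using $p>1$, we obtain

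$$\|W\|_p^p\le C\sum_{j\ge0}t_j^{1-p}G^p\le Ct^{1-p}G^p. \tag{24}$$

Fix $x$. Suppose first that $B(x,3t)$ contains no point $z\in\Omega$ with $\rho(z)\le t$. Then (11) gives

$$|\Delta_y^3H(x)|\le Ct^3\int_{[0,1]^3}(|D^3w|+W)\big(x+(\theta_1+\theta_2+\theta_3)y\big)\,d\theta .$$

By (14) and (24), the right side has $L^p$ norm at most $Ct^{2+1/p}G$.

Suppose next that $B(x,3t)$ contains such a point $z$. Then $\kappa_{\rho(z)}(z)\le S(x)$, so

$$A(z)\le t^2S(x),\qquad|w(z)|\le2A(z),\qquad|\nabla w(z)|\le CtS(x).$$

Taylor's formula gives $|\nabla w|\le CtS(x)$ and $|w|\le Ct^2S(x)$ throughout $B(x,6t)$.

Let $x'\in B(x,3t)$. A ball $B(x',\tau)$ lies in $B(x,6t)$ if $\tau\le3t$, and in $B(z,3\tau)$ if $\tau>3t$. With (4), this gives

$$Mv(x')\le Ct^2S(x)+3^dMv(z)\le Ct^2S(x).$$

By (6), $0\le H\le Ct^2S(x)$ on $B(x,3t)$. Consequently

$$|\Delta_y^3H(x)|\le Ct^2S(x)\,1\{|\nabla w(x)|\le CtS(x)\}.$$

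By (15), this bound also has $L^p$ norm at most $Ct^{2+1/p}G$. This proves (23). ∎

*Proof of theorem 2.* (i) The proof of theorem 1 used the mass condition only through $m(0)\ge1$. It remains to treat (8), where clearly $g^*\in\mathcal D$. Put $H=T_0g$ and $\gamma=1-m(0)$. Since $f\ge0$ and $\beta_R\le R^{-d}$,

$$\|g^*-f\|_2^2-\|H-f\|_2^2\le\gamma^2\|\beta_R\|_2^2+2\gamma\int\beta_RH\le\{\gamma^2+2\gamma(1-\gamma)\}R^{-d}\le\frac\eta2\|v\|_2^2 .$$

Lemma 2 applies with $r=-v$, and (a) follows. Part (b) follows from lemma 3.

The bounds in (c) and (d) have already been proved for $T_0g$. It therefore suffices to show that $\omega_k(\beta_R,t)_p\le C\omega_k(g,t)_p$ for $0\le k\le3$ and all $t>0$. The $L^{p'}$ norm of $\beta$ is at most 1, where $p'$ is the conjugate exponent. Hence

$$c(g)\le\|\Delta_{e_1}^3g\|_p\le2^{3-k}\omega_k(g,1)_p\le8\min(1,t)^{-k}\omega_k(g,t)_p .$$

On the other hand, $R>1$ and $R^{-d(1-1/p)}\le C/\log R\le Cc(g)$. Thus

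$$\omega_k(\beta_R,t)_p\le CR^{-d(1-1/p)}\min(1,t)^k\le C\omega_k(g,t)_p .$$

(ii) The densities $f_R=g+(1-\int g)\beta_R$ tend to $g$ in $L^2$ as $R\to\infty$. If $\|h-f_R\|_2\le\|g-f_R\|_2$ for all $R$, then $h=g$, which is not a density. ∎

*Proof of theorem 3.* Put $s_0=2+1/p$ and $k=\lfloor s\rfloor+1\ge3$. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-1,1]$, and let $Z(x)=\prod_i\zeta(x_i)$. Let $J$ be a positive integer, with $J=1$ if $s>s_0$. For $b>0$, sufficiently small depending on $J$, define

$$g^0(x)=\Big[x_1^2\Big\{1+\sum_{j=1}^{J-1}\zeta(2^jx_1)\Big\}-Jb^2\Big]Z(x),\qquad f^0(x)=g^0(x)+Jb^2\zeta(x_1/b)Z(x).$$

The constants below do not depend on $J$ or $b$.

On the box $Q=[-2^{-J},2^{-J}]\times[-1,1]^{d-1}$ we have $g^0=J(x_1^2-b^2)$. If $Jb^2\le4^{-J}$, then $g^0$ is negative only where $|x_1|<b$, and so $f^0\ge0$. The integrals of $g^0$ and $f^0$ lie between two positive constants, and their $L^2$ norms are bounded. Moreover,

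$$\|f^0-g^0\|_2\le CJb^{5/2},\qquad0\le\int(f^0-g^0)\le CJb^3 .$$

The normalized functions $g=g^0/\int g^0$ and $f=f^0/\int f^0$ therefore satisfy $\|g-f\|_2\le CJb^{5/2}$.

*The norm of $g$.* We claim that

$$\|g\|_p+|g|_{s,p,q}\le CJ^{1/q}. \tag{25}$$

This is clear for $J=1$, so let $s=s_0$. The function $x_1^2\zeta(2^jx_1)Z(x)$ has $L^p$ norm at most $C2^{-js_0}$, and its $k$th derivatives have $L^p$ norm at most $C2^{j(k-s_0)}$. Hence $\|g\|_p\le C$ and

$$t^{-s_0}\omega_k(g,t)_p\le C\sum_{j=0}^{J-1}\min\{(2^jt)^{-s_0},(2^jt)^{k-s_0}\}.$$

Since $k>s_0$, the right side is bounded by a constant, and its integral with respect to $dt/t$ is at most $CJ$. This proves (25).

*The norm of $h$.* Let $h$ be as in the theorem and put $u=h-g$. Then $\|u\|_2\le CLJb^{5/2}$. On $Q_b=[-b/2,b/2]\times[-1,1]^{d-1}$ we have $u\ge-g\ge cJb^2$, so

$$\int_{Q_b}u\ge c_1Jb^3$$

for a constant $c_1>0$.

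Let $\Lambda$ be a positive integer, and put $y_l=lbe_1$ for $l=1,\dots,\Lambda$. Take $b$ so small that $(k\Lambda+1)b\le2^{-J}$. As $g$ is quadratic on $Q$ and $k\ge3$, we have $\Delta_{y_l}^kh=\Delta_{y_l}^ku$ on $Q_b$. For each $i=1,\dots,k$, the boxes $Q_b+iy_l$, $l=1,\dots,\Lambda$, do not overlap. The Cauchy–Schwarz inequality gives

$$\frac1\Lambda\sum_{l=1}^\Lambda\int_{Q_b+iy_l}|u|\le\Lambda^{-1/2}|Q_b|^{1/2}\|u\|_2\le CL\Lambda^{-1/2}Jb^3 .$$

Expanding the $k$th difference, we get

$$\frac1\Lambda\sum_{l=1}^\Lambda\int_{Q_b}|\Delta_{y_l}^kh|\ge\big(c_1-2^kCL\Lambda^{-1/2}\big)Jb^3 .$$

Fix $\Lambda$, independently of $J$ and $b$, so that the bracket is at least $c_1/2$. Hölder's inequality on $Q_b$ then gives $\omega_k(h,\Lambda b)_p\ge cJb^{s_0}$. Since $\omega_k$ is non-decreasing, the range $\Lambda b\le t\le2\Lambda b$ yields

$$|h|_{s,p,q}\ge cJb^{s_0-s},$$

where $c$ may now depend on $L$. By (25),

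$$\frac{|h|_{s,p,q}}{\|g\|_p+|g|_{s,p,q}}\ge cJ^{1-1/q}b^{s_0-s}.$$

If $s>s_0$, this exceeds $C_0$ when $b$ is small. If $s=s_0$ and $q>1$, it exceeds $C_0$ when $J$ is large and $b$ is then chosen small enough. ∎
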